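# The Onset of Periodic Behaviors in Saturated Oscillator Networks: A Sharp Bound and NP-Hardness for a Range of Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yang, Meng, Dimarogonas and Johansson showed that a connected undirected network of saturated discrete-time planar oscillators has a solution of period four if $2\bar a\ge\lambda^*$. Here $\bar a$ is a certain edge weight, and $\lambda^*$ is determined by the agent and the two feedback gains. We determine how far this condition can be improved, for an explicit range of oscillator frequencies and of signs and ratios of the gains. In this range, every connected network whose largest Laplacian eigenvalue is below $\lambda^*$ reaches consensus from all initial states, and the bound is attained. Just above the bound, it is NP-hard to distinguish networks that reach global consensus from networks with a Lyapunov stable solution of period four. This holds with the agent and the gains fixed and, for all sufficiently small gains in the range, on unweighted regular graphs.

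## I. Introduction

Input saturation can sustain an oscillation in a network that would otherwise synchronize. Yang, Meng, Dimarogonas and Johansson [1] constructed such oscillations for two discrete-time models. In their neutrally stable model, each agent has characteristic polynomial $z^2-2az+1$ and uses two feedback gains $\alpha,\beta$. For $\operatorname{sign}(a)\beta>|\alpha|$, they obtain a solution of period four whenever

$$2\bar a\ \ge\ \lambda^*:=\frac{2|a|}{|\beta|-|\alpha|},$$

where $\bar a$ is the smallest weight in a particular cut of the graph. They point out that this condition depends on the topology, unlike their condition for double integrators. The condition is only sufficient, so it leaves the true dependence open. The global consensus theorem for neutrally stable agents in [2] does not settle the question, because it uses a special gain, which in these coordinates has $\beta=-a\alpha$.

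For a single feedback loop, second-order periodic counterexamples to the Kalman conjecture are given in [3]. Phase conditions that allow periodic solutions, or rule out stability multipliers, are derived in [4], [5]. In fact, $\lambda^*$ is the slope bound of [4] evaluated formally at frequency $\pi/2$. Necessary conditions for a prescribed period appear in [6]. On the computational side, stability of saturated systems with an arbitrary system matrix is undecidable [7], and deciding consensus under arbitrary switching is NP-hard [8]. These two results do not cover a fixed planar agent on a time-invariant undirected graph.

We make two main contributions. Both concern connected undirected graphs and assume

$$0<|a|<\tfrac12,\qquad \alpha<0,\qquad 1+4|a|\le \frac{\operatorname{sign}(a)\beta}{|\alpha|}\le\max\Big\{3,\frac1{3|a|}\Big\}.$$

1. We prove global consensus whenever the largest Laplacian eigenvalue $\lambda_N$ is below $\lambda^*$. Thus on no graph can $2\bar a$ be replaced by a number larger than $\lambda_N$, even if all periods are allowed. It can be replaced by $\lambda_N$ exactly when $\lambda_N$ has an eigenvector with entries in $\{-1,0,1\}$.
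2. We prove that the exact dependence on the topology is NP-hard to determine. The smallest coupling strength that sustains an oscillation is NP-hard to approximate within some constant factor, even on unweighted 4-regular graphs.

We also give a stability condition for the period-four solutions, a question raised in [1], and show that none of the three bounds on $|a|$ and the gain ratio can simply be dropped.

The consensus proof uses multipliers of O'Shea–Zames–Falb type [9], [10]. It adds an explicit multiplier that works all the way up to $\lambda^*$, and a rounding argument that continues past $\lambda^*$ with constants independent of the number of agents. The closest combinatorial results are the NP-completeness of deciding whether a graph has a $\pm1$ eigenvector [11] and the hardness of approximating Rayleigh quotients over $\{-1,0,1\}$ [12]. We need a gap version on unweighted regular graphs in which the positive instances attain $\lambda_N$, and we prove it directly. Enforcing equalities along an expander is an idea from [13].

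## II. Preliminaries and Notations

Let $\mathcal G$ be an undirected graph on $\mathcal V=\{1,\dots,N\}$, $N\ge2$, with weights $a_{ij}=a_{ji}\ge0$ and no loops. Its Laplacian $L$ has off-diagonal entries $-a_{ij}$, zero row sums, and eigenvalues $0=\lambda_1\le\dots\le\lambda_N$. The graph is *unweighted* if every $a_{ij}\in\{0,1\}$. We write $\|\cdot\|$ for the Euclidean norm and $z$ for the forward shift, $(zy)(k)=y(k+1)$.

A *ternary vector* is a nonzero element of $\{-1,0,1\}^N$. Define

$$\tau=\max_{\xi\text{ ternary}}\frac{\xi^TL\xi}{\|\xi\|^2}.$$

Then $0\le\tau\le\lambda_N$, and $\tau=\lambda_N$ exactly when $\lambda_N$ has a ternary eigenvector.

The hardness proof uses two published results.

**Fact 1** ([14, Proposition 2.1.2]). Consider CNF formulas in which every clause has exactly three literals, on distinct variables, and every variable occurs in exactly five clauses. For some $\eta_0>0$, it is NP-hard to distinguish satisfiable formulas of this kind from those in which every assignment falsifies at least a fraction $\eta_0$ of the clauses.

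**Fact 2** ([15, Lemma 2.1]). There are constants $d_0$ and $h_0>0$ such that, for every $n$, one can construct in polynomial time a $d_0$-regular multigraph on $n$ vertices in which at least $h_0|S|$ edges leave each vertex set $S$ with $|S|\le n/2$.

## III. The Multi-agent Model

In vector form, the neutrally stable model of [1] is

$$x(k+1)=v(k),\qquad v(k+1)=-x(k)+2av(k)+\sigma(u(k)),\tag{1}$$

$$u(k)=-L\big(\alpha x(k)+\beta v(k)\big),\tag{2}$$

where $x,v\in\mathbb R^N$, $0<|a|<1$, and $\sigma(y)=\operatorname{sign}(y)\min\{1,|y|\}$ acts entrywise. Throughout the paper,

$$\alpha<0,\qquad \rho:=\frac{\operatorname{sign}(a)\beta}{|\alpha|}>1.$$

The first inequality is necessary for the unsaturated network to reach consensus. The second is implied by the condition of [1]. We put

$$\lambda^*=\frac{2|a|}{|\beta|-|\alpha|},\qquad \lambda_{\rm lin}=\frac{2(1+|a|)}{|\beta|+|\alpha|}.$$

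**Assumption 1.** $\mathcal G$ has a single connected component.

**Assumption 2.** $|a|<\frac12$ and $1+4|a|\le\rho\le\max\{3,\frac1{3|a|}\}$.

**Definition 1.** The network reaches *global consensus* if $x_i(k)-x_j(k)\to0$ and $v_i(k)-v_j(k)\to0$ for all $i,j$ and all initial states. A periodic solution is *nontrivial* if the agents do not all follow the same trajectory.

Global consensus excludes nontrivial periodic solutions of every period.

**Remark 1.** Replacing $x(k),v(k),u(k)$ by $(-1)^kx(k),(-1)^{k+1}v(k),(-1)^ku(k)$ changes $(a,\alpha,\beta)$ into $(-a,\alpha,-\beta)$. This preserves $\rho$, $\lambda^*$, $\lambda_{\rm lin}$, consensus, stability, and periodicity with an even period. We may therefore take $a>0$ in proofs.

**Remark 2.** Without saturation, the mode with Laplacian eigenvalue $\lambda$ has the matrix

$$A_\lambda=\begin{bmatrix}0&1\\-1-\lambda\alpha&2a-\lambda\beta\end{bmatrix}.$$

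By the Jury test, $A_\lambda$ is Schur stable exactly when $0<\lambda<\lambda_{\rm lin}$. The matrix $A_0$ has bounded powers. Under Assumption 2,

$$\frac{\lambda_{\rm lin}}{\lambda^*}=\frac{(1+|a|)(\rho-1)}{|a|(\rho+1)}\ge\frac{2+2|a|}{1+2|a|}>\frac32.\tag{3}$$

Hence $\lambda^*$ lies well inside the range of linear stability.

## IV. Main Results

### A. Solutions of Period Four

We begin by extending the construction of [1] to arbitrary cuts, with some agents allowed to stay at rest.

**Theorem 1.** *Let Assumption 1 hold, and let $\xi$ be a ternary vector with*

$$\sigma(L\xi/\lambda^*)=\xi.\tag{4}$$

*Then the solution of (1), (2) with $x(0)=-v(0)=\xi/(2a)$ is nontrivial and has period four. It is Lyapunov stable if, in addition, $\lambda_N<\lambda_{\rm lin}$ and $|(L\xi)_i|>\lambda^*$ whenever $\xi_i\ne0$.*

**Proof.** **Step 1: Existence.** Let $\chi(k)=1,1,-1,-1$ for $k\equiv0,1,2,3\pmod 4$. The sequences $v(k)=-\chi(k)\xi/(2a)$ and $x(k)=v(k-1)$ satisfy (1) provided that $\sigma(u(k))=\chi(k)\xi$. Substituting them in (2) gives

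$$u(k)=\chi(k)\,\frac{\beta-(-1)^k\alpha}{2a}\,L\xi.$$

The fraction takes two values, of which the smaller is $1/\lambda^*$. Hence (4) gives $\sigma(u(k))=\chi(k)\xi$. The solution is nontrivial because $L\xi\neq0$.

**Step 2: Stability.** Let $Z=\{i:\xi_i=0\}$, and let $D$ be the diagonal indicator matrix of $Z$. Along the solution, $u_i=0$ for $i\in Z$ and $|u_i|>1$ otherwise. Small deviations therefore obey the unsaturated equations with $DL$ in place of $L$.

Since $\mathcal G$ is connected and $Z\ne\mathcal V$, the principal submatrix $L_{ZZ}$ is positive definite or empty. So $DL$ is similar to $\operatorname{diag}(L_{ZZ},0)$, and it is diagonalizable with eigenvalues in $[0,\lambda_N]$. The matrix governing the deviations is thus similar to a direct sum of matrices $A_\lambda$ with $0\le\lambda<\lambda_{\rm lin}$. Its powers are bounded, so small deviations remain small. ∎

**Remark 3.** Condition (4) holds in each of the following cases.

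- $2\bar a\ge\lambda^*$, where $\xi_i=\pm1$ according to the parity of the distance from agent 1, and $\bar a$ is the least weight of an edge between the two classes. This is Theorem 2 of [1].
- $\min_iL_{ii}\ge\lambda^*$, where $\xi$ is the sign vector of a maximum cut. At least half of the weight at each vertex crosses such a cut, so $\xi_i(L\xi)_i\ge L_{ii}$.
- $\xi$ is a ternary eigenvector with eigenvalue at least $\lambda^*$.

### B. A Sharp Lower Bound

**Theorem 2.** *Let Assumption 2 hold. There is $\varepsilon\in(0,\frac12]$, depending only on $a$ and $\rho$, such that every network satisfying Assumption 1 and*

$$(1-\varepsilon)\lambda_N+\varepsilon\tau<\lambda^*\tag{5}$$

*reaches global consensus. In particular, under Assumptions 1 and 2:*

1. *If $\lambda_N<\lambda^*$, the network reaches global consensus.*
2. *If $\lambda_N=\lambda^*$, it reaches global consensus if and only if $\lambda_N$ has no ternary eigenvector.*
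3. *If $\lambda_N$ has a ternary eigenvector, it reaches global consensus if and only if $\lambda_N<\lambda^*$.*

**Proof.** The three consequences follow from the first assertion and Theorem 1. We prove the first assertion in four steps. Take $a>0$ and set

$$b=\frac a{\rho-1}\le\frac14,\qquad \Lambda=\frac L{\lambda^*},\qquad \zeta=\max\Big\{0,\frac{\lambda_N}{\lambda^*}-1\Big\},\qquad Q=(1+\zeta)I-\Lambda.$$

For any choice of $\varepsilon\le\frac12$, condition (5) gives $\zeta<1$. Hence $0\preceq Q\preceq2I$.

Fix a solution, and put $s=\sigma(u)$ and $d=u-s$. With $v(-1):=x(0)$, equations (1) and (2) become

$$Pv=s,\quad u=-\Lambda Hv,\qquad\text{where }P=z-2a+z^{-1},\quad H=2(a+b-bz^{-1}).\tag{6}$$

Set $v(k)=0$ for $k\le-2$, and define $s,u,d$ at negative times by (6) and $d=u-s$. All these sequences vanish for $k\le-3$, and $s$ is bounded. The relation $s=\sigma(u)$ will be used only for $k\ge0$.

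Below, $C$ denotes positive constants depending only on $a$ and $\rho$. The symbol $O(1)$ denotes a quantity bounded in the time horizon $K$, whose bound may depend on the graph and the solution.

**Step 1: A multiplier.** Call a real rational function $M(z)=\sum_{l\ge-2}m_lz^{-l}$ *admissible* if its coefficients decay exponentially and $\sum_{l\ne0}|m_l|\le m_0$. Nonnegative combinations of admissible functions are admissible, and $0\le\operatorname{Re}M\le2m_0$ on the unit circle. For $|z|=1$, write $t=\operatorname{Re}z$ and

$$F_M(t)=\operatorname{Re}\big[M(z)(t+b-bz^{-1})\big].$$

We construct an admissible $M$, a continuous $\psi$ and a constant $c>0$, depending only on $a$ and $\rho$, such that on the unit circle

$$\operatorname{Re}M\ge c,\qquad F_M(t)=(t-a)\psi(t),\qquad \psi(t)\ge ct^2.\tag{7}$$

The functions $M_1=1-z^{-1}$, $M_2=1+z^2$ and $M_3=1+z^{-3}$ are admissible. Direct expansion gives

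$$\begin{aligned}F_{M_1}&=(1-2b)\,t(1-t),\\ F_{M_2}&=2t(t^2+bt-b),\\ F_{M_3}&=t(1-t-2t^2)\big[1-4b-2(1-2b)t\big].\end{aligned}$$

**Step 1.1: The case $\rho\le3$.** Here $a/2\le b\le1/4$. Put

$$\kappa=\frac{1-a-2a^2}{a},\qquad \mu_1=2b(\kappa+2)-1,\qquad \mu_2=(1-2b)\kappa+1-4b.$$

Then $\kappa>0$, $\mu_1\ge a-2a^2>0$ and $\mu_2>0$. Take $M=\mu_1M_1+\mu_2M_2+M_3$. Using $(1-2b)\mu_1-2b\mu_2+1-4b=0$, we obtain

$$F_M=2(1-2b)\,t^2\big(2t^2+(\kappa+1)t-1\big)=2(1-2b)\,t^2(t-a)\Big(2t+\frac1a\Big).$$

The last factor is positive on $[-1,1]$ because $a<\frac12$. Also $\operatorname{Re}M\ge\mu_1(1-t)+2\mu_2t^2>0$. This proves (7).

**Step 1.2: The case $3<\rho\le1/(3a)$.** Put $h=1/\rho$, $r=1-h$ and $g=h-2b$. Since $b\le a/2\le h/6$, we have $2h/3\le g<1$. The function

$$M_4=1-\frac{hz^{-1}}{1+rz^{-2}}=1-h\sum_{l\ge0}(-r)^lz^{-2l-1}$$

is admissible. Since $|z+rz^{-1}|^2=h^2+4rt^2$,

$$F_{M_4}=t\,\frac{4r(1-b)t^2-(1+r)gt+hg}{h^2+4rt^2}.$$

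The admissible function $M_0=\frac12M_2+\frac b{1-2b}M_1$ has $F_{M_0}=t^3$. For $\mu\ge0$, take $M=M_4+\frac g{2bh}M_2+\mu M_0$. Using $h/(rb)=1/a$, we find

$$F_M=\frac{t^2}{h^2+4rt^2}\Big[2rg\,p(t)+\mu t(h^2+4rt^2)\Big],\tag{8}$$

where

$$p(t)=\frac{2t^2(t+b)}{bh}+\Big(\frac1{2a}+\frac{2b(1+r)}{hg}\Big)t-1.$$

From $3t^2+2bt\ge-b^2/3$ and $g<1$ we get $p'(t)\ge1/(2a)$. Moreover, $b(1+r)=a\big(\frac1\rho+\frac1{\rho-1}\big)\le\frac56a$, so

$$p(a)=2a^2\rho^2+\frac{2ab(1+r)}{hg}-\frac12\le\frac92a^2\rho^2-\frac12\le0.$$

We can therefore choose $\mu\ge0$ so that the bracket in (8) vanishes at $t=a$. The derivative of this bracket is at least $rg/a$, and $h^2+4rt^2\le4$. Hence $\psi(t)\ge rg\,t^2/(4a)$. Finally, $\operatorname{Re}M_2=2t^2$, and $\operatorname{Re}M_4=1$ at $t=0$. So $\operatorname{Re}M>0$ on the circle, and (7) holds.

**Step 2: An energy estimate.** Let $w(k)=s(k+1)+s(k-1)$ and $S_K=\sum_{k=0}^K\|s(k)\|^2$. We show that

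$$\sum_{k=0}^K\Big(s(k)^TQs(k)+\|w(k)\|^2\Big)\le C\zeta S_K+O(1).\tag{9}$$

**Step 2.1.** The zeros of $P$ are $z_0=a+\mathrm j\sqrt{1-a^2}$ and $\bar z_0$. Since $\operatorname{Re}[M(z_0)H(z_0)]=2F_M(a)=0$, there is a real $\eta$ with $M(z_0)H(z_0)=\eta(z_0-z_0^{-1})$. Then

$$\operatorname{Re}M(z_0)=\frac{4\eta b(1-a^2)}{|H(z_0)|^2},$$

so $\eta>0$. Define $R$ by

$$MH=RP+\eta(z-z^{-1}).$$

The zeros of $P$ cancel, so all finite poles of $R$ lie in the open unit disc. Thus $R=\sum_{l\ge-1}r_lz^{-l}$ with exponentially decaying coefficients. On the circle, $(z-z^{-1})/P$ is purely imaginary and $1+H/P=(t+b-bz^{-1})/(t-a)$. Therefore

$$\operatorname{Re}M+\operatorname{Re}R=\psi.\tag{10}$$

Define

$$E(k)=v(k)^T\Lambda v(k)-2a\,v(k)^T\Lambda v(k-1)+v(k-1)^T\Lambda v(k-1).$$

By (6), we have $E(k+1)-E(k)=s(k)^T\Lambda\big(v(k+1)-v(k-1)\big)$ and $Mu=-\Lambda Rs-\eta\Lambda(z-z^{-1})v$. Substitute $u=s+d$, multiply by $s(k)^T$, and sum. This gives

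$$\sum_{k=0}^Ks(k)^T\big((MI+R\Lambda)s\big)(k)=-\sum_{k=0}^Ks(k)^T(Md)(k)-\eta E(K+1)+\eta E(0).\tag{11}$$

**Step 2.2.** For $k\ge0$, saturation gives $s(k)^Td(k)=\|d(k)\|_1$ and $\|s(k)\|_\infty\le1$. Since $M$ is admissible,

$$\begin{aligned}\sum_{k=0}^Ks(k)^T(Md)(k)&\ge m_0\sum_{k=0}^K\|d(k)\|_1-m_0\sum_{k=-2}^{K+2}\|d(k)\|_1\\&\ge-m_0\big(\|u(K+1)\|_1+\|u(K+2)\|_1\big)-O(1).\end{aligned}$$

The vectors $u(K+1)$ and $u(K+2)$ are linear functions of $\Lambda v(K)$, $\Lambda v(K+1)$ and the bounded vector $s(K+1)$. Also,

$$E(K+1)\ge(1-a)\big(\|\Lambda^{1/2}v(K)\|^2+\|\Lambda^{1/2}v(K+1)\|^2\big).$$

The right side of (11) is therefore at most $O(1)\big(1+\sqrt{E(K+1)}\big)-\eta E(K+1)$. This is bounded above uniformly in $K$.

**Step 2.3.** Replace $s$ on the left of (11) by its truncation to $0\le k\le K$. This changes the sum by $O(1)$, because $s$ is bounded and the coefficients of $M$ and $R$ decay exponentially.

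Now diagonalize $\Lambda$ and apply Parseval's identity. By (7) and (10), the symbol of the quadratic form at an eigenvalue $\ell\in[0,1+\zeta]$ of $\Lambda$ is

$$\begin{aligned}(1-\ell)\operatorname{Re}M+\ell\psi&\ge c\big[(1+\zeta-\ell)+\ell t^2\big]-2m_0\zeta\\&\ge\frac c2\big[(1+\zeta-\ell)+t^2\big]-2m_0\zeta.\end{aligned}$$

The second inequality holds because the first bracket is at least $1+\zeta-\ell$ and also at least $t^2$. The numbers $1+\zeta-\ell$ are the eigenvalues of $Q$, and $2t$ is the symbol of $z+z^{-1}$. Returning to the time domain proves (9).

**Step 3: Rounding the inputs.** Let $\xi(k)$ be a point of $\{-1,0,1\}^N$ nearest to $s(k)$. We show that

$$\sum_{k=0}^K\|s(k)-\xi(k)\|^2\le C\zeta S_K+O(1).\tag{12}$$

Define

$$f(k)=d(k+1)-2ad(k)+d(k-1)+2b\big(s(k)-s(k-1)\big).\tag{13}$$

Since $Pd=-\Lambda Hs-Ps$, we have $f=-w+(Q-\zeta I)Hs$. Using $Q^2\preceq2Q$, $\zeta^2\le\zeta$ and (9), we obtain

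$$\sum_{k=0}^K\|f(k)\|^2\le C\zeta S_K+O(1).\tag{14}$$

Fix an agent and a time $k\ge2$. Write $s_l,d_l,w_l,f_l$ for that agent's entries at time $k+l$, and put

$$\Delta=\max_{|l|\le1}\max\{|w_l|,|f_l|\},\qquad C_1=1+\frac{1+a+2b}{2ab}.$$

We claim that $s_0$ is within $C_1\Delta$ of $\{-1,0,1\}$. Suppose that $1-|s_0|>C_1\Delta$. Then $|s_{\pm2}|\le|s_0|+\Delta<1$, so $d_0=d_2=d_{-2}=0$. At the three middle times, (13) becomes

$$\begin{aligned}2ad_1&=2b(s_1-s_0)-f_1,\\ 2ad_{-1}&=2b(s_{-1}-s_{-2})-f_{-1},\\ 2b(s_0-s_{-1})&=f_0-d_1-d_{-1}.\end{aligned}$$

Adding the first two equations gives $2a(d_1+d_{-1})=2b(w_0-w_{-1})-f_1-f_{-1}$. The third then gives $|s_0-s_{-1}|\le(C_1-1)\Delta$, and hence $|s_1+s_0|\le C_1\Delta$.

It follows that $|s_1|<1$, so $d_1=0$. The first equation now gives $|s_1-s_0|\le\Delta/(2b)\le C_1\Delta$. Therefore $|s_0|\le C_1\Delta$, which proves the claim. Squaring, summing over agents and times, and using (9) and (14) yields (12).

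**Step 4: Convergence.** Put $\Gamma=1+\zeta-\tau/\lambda^*\in[0,2]$. Every $\xi\in\{-1,0,1\}^N$ satisfies $\xi^TQ\xi\ge\Gamma\|\xi\|^2$. Hence

$$\sqrt\Gamma\,\|s(k)\|\le\|Q^{1/2}s(k)\|+2\sqrt2\,\|s(k)-\xi(k)\|.$$

By (9) and (12), there is $C_*\ge2$, depending only on $a$ and $\rho$, with

$$\Gamma S_K\le C_*\zeta S_K+O(1).$$

Take $\varepsilon=1/C_*$. If $\zeta=0$, then (5) gives $\tau<\lambda^*$, so $\Gamma>0$. If $\zeta>0$, then (5) is equivalent to $\zeta<\varepsilon\Gamma$. In both cases $\Gamma>C_*\zeta$, so $S_K$ is bounded. Thus $s(k)\to0$, and so $u(k)\to0$.

Finally, (1) and (2) give

$$-u(k)=\alpha Lx(k)+\beta Lv(k),$$

$$-u(k+1)-\beta Ls(k)=-\beta Lx(k)+(\alpha+2a\beta)Lv(k).$$

The determinant $\alpha^2+2a\alpha\beta+\beta^2$ is positive, so $Lx(k)\to0$ and $Lv(k)\to0$. By Assumption 1, this is consensus. ∎

**Remark 4.** Steps 1 and 2 already give $s\to0$ when $\lambda_N<\lambda^*$. An argument based only on the spectrum cannot reach $\lambda_N=\lambda^*$ in general, as Section V-B shows. Step 3 supplies the information about eigenvectors. The next result relies on the fact that $\varepsilon$ does not depend on $N$.

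### C. Hardness Above the Bound

**Theorem 3.** *Fix $a$ and $\rho$ satisfying Assumption 2. There is $\nu\in(0,\frac13]$ with the following property. Fix any gains with this ratio $\rho$ such that*

$$7m(1-\nu)<\lambda^*<7m\tag{15}$$

*for some positive integer $m$. Then, among connected unweighted $4m$-regular graphs with $\lambda_N=7m$, it is NP-hard to distinguish the following two cases:*

- *the network has a nontrivial Lyapunov stable solution of period four;*
- *the network reaches global consensus.*

*All sufficiently small gains with ratio $\rho$ satisfy (15) for some $m$.*

**Proof.** Take a formula as in Fact 1, with variables $X_1,\dots,X_n$ and $5n/3$ clauses. Call it *far* if every assignment falsifies at least a fraction $\eta_0$ of the clauses. We construct a graph with $\tau=\lambda_N$ if the formula is satisfiable, and with $\tau\le(1-\delta)\lambda_N$ if it is far. In this proof, $\delta$ and $C$ denote positive absolute constants, and the names of unknowns are local.

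**Step 1: A linear system.** Take the expander of Fact 2 on $\{1,\dots,n\}$ and discard its loops. For each index $i$, introduce the equations

$$y_i+\bar y_i=t_i,\qquad y_i-\bar y_i=z_i.\tag{16}$$

For each expander edge $e=\{i,j\}$, introduce

$$f_e+g_e=t_i,\qquad f_e+g_e=t_j,\qquad f_e-g_e=r_e.\tag{17}$$

Write $[X_i]=y_i$ and $[\neg X_i]=\bar y_i$. For each clause $c=l_1\vee l_2\vee l_3$, introduce

$$[l_1]-[\neg l_2]=p_c,\qquad p_c-[\neg l_3]=q_c.\tag{18}$$

Each equation involves three distinct unknowns with coefficients $\pm1$. Each unknown occurs in at least one and at most $B$ equations, where $B$ is an absolute constant.

Any truth assignment $X\in\{0,1\}^n$ gives a nonzero solution: put $t_i=1$, $y_i=X_i$, $\bar y_i=1-X_i$, $f_e=1$ and $g_e=0$, and solve for the other unknowns. Then $q_c+2$ is the number of true literals of $c$, and all unknowns other than the $q_c$ lie in $\{-1,0,1\}$. A satisfying assignment therefore gives a ternary solution.

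**Step 2: Far formulas.** Suppose the formula is far. Give the unknowns arbitrary values in $\{-1,0,1\}$. Let $W$ be the number of nonzero unknowns and $V$ the number of violated equations. We show that

$$W\le CV.\tag{19}$$

Partition the indices into $T_{-1},T_0,T_1$ according to the value of $t_i$. Every expander edge between different classes has a violated equation in (17). Choose a largest class. Each of the other two has at most $n/2$ members, and hence at most $V/h_0$ members. If the chosen class is $T_0$, then $n-|T_0|\le2V/h_0$.

Otherwise, after changing all signs if necessary, the chosen class is $T_1$. All but at most $(2/h_0+1)V$ indices then satisfy $y_i+\bar y_i=t_i=1$, which forces $\{y_i,\bar y_i\}=\{0,1\}$. Declare $X_i$ true exactly when $y_i=1$. A clause that uses only these indices and satisfies (18) has $q_c+2\ge1$ true literals. Hence

$$\tfrac53\eta_0n\le5(2/h_0+1)V+V.$$

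In either case, $n-|T_0|\le CV$.

Call $i$ *null* if $t_i=0$ and (16) holds. At most $CV$ indices are not null. For a null index, $z_i=2y_i$, which forces $y_i=\bar y_i=z_i=0$. In the same way, if (17) holds for an edge between null indices, then $f_e=g_e=r_e=0$. If (18) holds for a clause on null indices, then $p_c=q_c=0$. Each index belongs to a bounded number of edges and clauses, so (19) follows.

**Step 3: A 4-regular graph.** Write each equation as a vanishing sum of three signed unknowns, and create four disjoint triangles for it. In two of the triangles, label the vertices by these signed unknowns. In the other two, label them by their negatives.

An unknown $\omega$ that occurs in $o$ equations now labels $2o$ vertices as $+\omega$ and $2o$ vertices as $-\omega$. Join these $4o$ vertices in a cycle with alternating signs. The resulting graph is simple and 4-regular. It is connected because the equations link every unknown to some $t_i$, and the expander links all the $t_i$.

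Let $L_0$ be its Laplacian and put $Q_0=7I-L_0$. Each vertex lies in one of the created triangles and on two cycle edges. Hence

$$\xi^TQ_0\xi=\sum_{\text{created triangles }\{i,j,l\}}(\xi_i+\xi_j+\xi_l)^2+\sum_{\text{cycle edges }\{i,j\}}(\xi_i+\xi_j)^2.\tag{20}$$

Thus $0\preceq Q_0\preceq7I$. Evaluating the labels at a solution of (16)–(18) gives a vector in $\ker Q_0$. By Step 1, the largest eigenvalue of $L_0$ is $7$, and it has a ternary eigenvector if the formula is satisfiable.

Suppose the formula is far, and let $\xi$ have entries in $\{-1,0,1\}$. At most $U:=\xi^TQ_0\xi$ of the squares in (20) are nonzero. Call an unknown $\omega$ *consistent* if all squares on its cycle vanish. In that case, give it the common value of $\xi$ on the vertices labeled $+\omega$. Give the value zero to the other unknowns, of which there are at most $U$.

A violated equation either contains an inconsistent unknown or has a triangle with a nonzero square. So $V\le(B+1)U$, and (19) gives $\|\xi\|^2\le4B(W+U)\le CU$. Therefore, for an absolute constant $\delta_0>0$,

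$$\xi^TQ_0\xi\ge\delta_0\|\xi\|^2.\tag{21}$$

**Step 4: Larger degrees.** Replace each vertex by $m$ copies and each edge by the complete bipartite graph between the copies. The new graph is connected and $4m$-regular. Let $L$ be its Laplacian. Write a vector on this graph as $\xi=(\xi^1,\dots,\xi^m)$, and put $\bar\xi=\frac1m\sum_j\xi^j$. Since $0\preceq Q_0\preceq7I$,

$$\xi^T(7mI-L)\xi=m^2\bar\xi^TQ_0\bar\xi+3m\sum_j\|\xi^j-\bar\xi\|^2\ge\frac{3m}7\sum_j(\xi^j)^TQ_0\xi^j.$$

Repeating a vector of $\ker Q_0$ in all copies shows that $\lambda_N=7m$. It also shows that $\lambda_N$ has a ternary eigenvector if the formula is satisfiable. If the formula is far, (21) gives $\tau\le7m(1-\delta)$ with $\delta=3\delta_0/49$. For fixed $m$, the construction takes polynomial time.

**Step 5: The dynamics.** Let $\varepsilon$ be as in Theorem 2, and put $\nu=\min\{\varepsilon\delta,\frac13\}$. By (15) and (3),

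$$\lambda^*<\lambda_N<\tfrac32\lambda^*<\lambda_{\rm lin}.$$

If the formula is satisfiable, Theorem 1 gives a nontrivial Lyapunov stable solution of period four. If it is far, then

$$(1-\varepsilon)\lambda_N+\varepsilon\tau\le7m(1-\varepsilon\delta)<\lambda^*,$$

and Theorem 2 gives global consensus. Fact 1 completes the reduction.

Finally, if the gains are small enough that $\lambda^*\ge7/\nu$, then $m=\lfloor\lambda^*/7\rfloor+1$ satisfies (15). ∎

**Remark 5.** Scaling all edge weights has the same effect as scaling both gains. Hence, for *every* fixed $(a,\alpha,\beta)$ satisfying Assumption 2, the same distinction is NP-hard on 4-regular graphs whose edges share one suitable weight. In particular, deciding global consensus is coNP-hard. On all these instances, the unsaturated network reaches consensus.

**Remark 6.** Let $\kappa_c$ be the infimum of the factors $\kappa>0$ for which the gains $(\kappa\alpha,\kappa\beta)$ admit a nontrivial periodic solution. Under Assumptions 1 and 2, Theorems 1 and 2 give

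$$\frac{\lambda^*}{\lambda_N}\le\kappa_c\le\frac{\lambda^*}{\min_iL_{ii}}.$$

On unweighted regular graphs, these bounds differ by a factor of at most two. The graphs in the proof with $m=1$ have either $\kappa_c=\lambda^*/7$ or $\kappa_c\ge\lambda^*/(7(1-\nu))$. So on connected unweighted 4-regular graphs, $\kappa_c$ is easy to approximate within a factor of two, and NP-hard to approximate within some constant factor greater than one.

### D. The Range of Parameters

Outside Assumption 2, other periodic solutions can appear before $\lambda_N$ reaches $\lambda^*$.

**Theorem 4.** *In each of the following cases, some two-agent network with $\lambda_N<\lambda^*$ has a nontrivial periodic solution:*

1. *$1<\rho<1+2|a|$.*
2. *$|a|>\frac12$ and $\rho>1+2|a|$.*
3. *$q\ge3$ is odd, $a_q=\sin\frac\pi{2q}$, $\rho>1/a_q$ is fixed, and $|a|-a_q$ is positive and sufficiently small.*

**Proof.** Take $a>0$. Join two agents by an edge of weight $\lambda/2$, so that $\lambda_N=\lambda$, and give them opposite states. A periodic scalar sequence $s(k)\in\{\pm1\}$ and a periodic solution of $v(k+1)-2av(k)+v(k-1)=s(k)$ define a nontrivial periodic solution of the network if

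$$\lambda|\alpha|\,s(k)\big(v(k-1)-\rho v(k)\big)\ge1\quad\text{for all }k.\tag{22}$$

Recall that $\lambda^*|\alpha|=2b$, where $b=a/(\rho-1)$.

**Case 1.** Take $s(k)=(-1)^k$ and $v=-s/(2+2a)$. Then (22) holds at $\lambda=\lambda_{\rm lin}$, which is smaller than $\lambda^*$ when $\rho<1+2a$.

**Case 2.** Take $s(0)=s(1)=s(2)=1$ and

$$\big(v(0),v(1),v(2)\big)=-\frac{(1+2a,\ 3+2a,\ 1+2a)}{4a^2+2a-2},$$

extended by $s(k+3)=-s(k)$ and $v(k+3)=-v(k)$. The left side of (22) is smallest at $k=2$. At $\lambda=\lambda^*$, this value is

$$\frac{4a^2+2a-4b}{4a^2+2a-2},$$

which exceeds $1$ because $b<\frac12$. So (22) also holds for slightly smaller $\lambda$.

**Case 3.** Put $\theta=\pi(q-1)/(2q)$, so that $\cos\theta=a_q$. Since $q$ is odd and $\theta$ is a multiple of $\pi/q$, we have $|\cos k\theta|\ge a_q$ for all $k$. The sequence $s(k)=\operatorname{sign}(\cos k\theta)$ is even and $2q$-periodic, so

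$$s(k)=\sum_{l=0}^qc_l\cos(\pi lk/q).$$

The coefficient at frequency $\theta$ is positive, because $s(k)\cos k\theta>0$ for all $k$. Define $v$ by dividing the $l$th term by $2\cos(\pi l/q)-2a$. As $a\downarrow a_q$, the sequence $v(k)$ equals $-\Omega\cos k\theta$ plus a bounded term, where $\Omega\to+\infty$. Therefore $s(k)(v(k-1)-\rho v(k))$ is at least $\Omega(\rho a_q-1)$ minus a bounded term. For $a$ close enough to $a_q$, (22) holds at $\lambda=\lambda^*/2$. ∎

**Remark 7.** For $|a|>\frac12$, the bound of Theorem 2 thus fails at every ratio except possibly $\rho=1+2|a|$. In Assumption 2, the coefficient $4$ cannot be lowered below $2$, and $1/(3|a|)$ cannot be replaced by $C/|a|$ with $C>1$. We do not determine the exact parameter region. In particular, the numerical example of [1], with $a=\frac12$ and $\rho=4$, is not covered by Theorems 2 and 3.

## V. Illustrative Examples

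Both examples use $a=\frac14$, $\alpha=-\frac1{36}$ and $\beta=\frac1{12}$. Then $\rho=3$, Assumption 2 holds, $\lambda^*=9$ and $\lambda_{\rm lin}=22.5$.

### A. Complete Graphs

The unweighted complete graph has $\lambda_N=N$, with ternary eigenvector $(1,-1,0,\dots,0)^T$. By Theorem 2, it reaches global consensus exactly when $N\le8$. For $N\ge9$, it has a period-four solution in which two agents oscillate and the others rest. For $10\le N\le22$, this solution is Lyapunov stable, although the unsaturated network reaches consensus. The condition of [1] would require $2\ge9$, so it detects none of these solutions.

### B. Two Networks with the Same Spectrum

Consider the triangle with $a_{12}=4$, $a_{13}=a_{23}=1$, and the path with $a_{12}=0$, $a_{13}=a_{23}=3$. Both have Laplacian spectrum $\{0,3,9\}$.

For the triangle, the eigenvector for $9$ is $(1,-1,0)^T$. The initial state $x(0)=-v(0)=(2,-2,0)^T$ gives a period-four solution with $u_1=2,1,-2,-1,\dots$

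For the path, the eigenspace for $9$ is spanned by $(1,1,-2)^T$ and contains no ternary vector. By Theorem 2, the path reaches consensus from every initial state.

## VI. Conclusion

For the neutrally stable model of [1] on connected graphs, under Assumption 2, nontrivial periodic behavior requires $\lambda_N\ge\lambda^*$. It occurs at equality exactly when $\lambda_N$ has a ternary eigenvector. Just above this bound, distinguishing a stable oscillation from global consensus is NP-hard. Unless P = NP, the sufficient condition of [1] therefore cannot be completed to a necessary and sufficient condition that is checkable in polynomial time. The exact parameter region in which $\lambda^*$ is the threshold, and the best achievable approximation factor for $\kappa_c$, remain open.
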